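# Differentiated Querying and the Oracle Complexity of Min-Min Problems with a Low-Dimensional Head

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many gradients are needed to minimize a convex function of two blocks of variables. The *head* has dimension $k$ and may enter nonsmoothly. The *representation* has dimension $d$, and for each fixed head the function is smooth and strongly convex in it, with condition number $\kappa$. The best known method uses $\tilde O(k\sqrt\kappa\log^2(1/\varepsilon))$ representation gradients, while the known lower bound is $\Omega(\sqrt\kappa\log(1/\varepsilon))$.

We show that the factor $k$ is necessary. Randomized algorithms need $\Omega(\min\{k\sqrt\kappa,\sqrt{LR^2/\varepsilon},d\})$ representation gradients, even for quadratics, where $L$ is the smoothness constant and $R$ is the initial distance. At high accuracy we strengthen the bound to $\Omega(k\sqrt\kappa\log(1/\varepsilon))$. We then give an algorithm that queries the two blocks at different frequencies, in a ratio independent of $\varepsilon$, and matches this bound within a factor $O(\log 2k)$.

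## 1 Introduction

Many learning models consist of a large representation and a small head. Gholami and Seferoglu (2025) exploit this split in federated learning. Their FedALS algorithm aggregates the two parts at different frequencies, on the grounds that a part which varies little among clients can be refreshed rarely. The ratio of the frequencies is a tuned hyperparameter. We study this split in an open question about oracle complexity.

The question concerns the *min-min problem*
$$\min_{x\in X\subset\mathbb R^k}\ \min_{y\in\mathbb R^d} f(x,y),\tag{1}$$
where $f$ is jointly convex and each $f(x,\cdot)$ has condition number at most $\kappa$. The head $x$ alone could be optimized with $O(k\log(1/\varepsilon))$ cutting-plane steps. The representation $y$ alone could be optimized with $O(\sqrt\kappa\log(1/\varepsilon))$ accelerated steps.

Gladin et al. (2021a,b) nest these two methods, so their count of representation gradients is the product of the two rates. Kovalev et al. (2022, Section 1.2) set this product against the single-block lower bound and note that the latter may not be tight. We resolve the question for the function class of Gladin et al.

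*<u>Contribution I:</u> A Lower Bound at Every Accuracy.* We prove that $\Omega(\min\{k\sqrt\kappa,\sqrt{LR^2/\varepsilon},d\})$ representation gradients are necessary. The bound allows randomization and any number of head gradients. Each of its three terms is attained up to logarithmic factors. The next example shows where the product comes from.

**Example 1.** Consider least squares with $D$ samples and $D$ independent Gaussian features, and call $k$ of the weights the head. With the head fixed, the design matrix has size $D\times(D-k)$, so $\kappa$ is of order $(D/k)^2$. The representation can then be fitted with roughly $D/k$ gradients. The full design is square, and we show that fitting it takes order $D$ gradients. This is order $k\sqrt\kappa$.

*<u>Contribution II:</u> A High-Accuracy Lower Bound.* For small $\varepsilon$ we prove the bound $\Omega(k\sqrt\kappa\log(1/\varepsilon))$, which is $k$ times the previous one. The main tool is a determinant inequality. It shows that work spent on the representation for one head cannot be shared with linearly independent heads.

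*<u>Contribution III:</u> Design of CAP.* Our algorithm, Cutting planes with Affine Prediction (CAP), makes $O(\sqrt\kappa\log 2k)$ representation queries per head query. It relies on an affine predictor of the best representation, which is refreshed only when the error has been halved. This replaces one factor $\log(1/\varepsilon)$ in the known upper bound by $\log 2k$.

| Representation gradients, $\varepsilon\to0$, large $d$ | Previous | This paper |
|---|---|---|
| Upper bound | $\tilde O(k\sqrt\kappa\log^2\frac1\varepsilon)$ | $O(k\sqrt\kappa\log\frac1\varepsilon\cdot\log 2k)$ |
| Lower bound | $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ | $\Omega(k\sqrt\kappa\log\frac1\varepsilon)$ |

## 2 Related Work

Sliding methods query the terms of a sum at different rates (Lan, 2016; Ivanova et al., 2022). Kovalev et al. (2022) obtain a similar separation for two blocks of variables, when the function is smooth in both and *jointly* strongly convex. Gladin et al. (2021b, Section 2.1) assume strong convexity only in $y$, and we use their assumption. Our lower bounds make no claim about the smaller class in which $f-\frac\mu2\|y\|^2$ is jointly convex. Fomin and Gasnikov (2026) show that accurate inner solves can be avoided in saddle-point problems with a low-dimensional block. CAP has a similar aim for min-min problems.

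Our first lower bound uses the Wishart conditioning argument of Braverman et al. (2020). The new observation is that a square Wishart instance belongs to the min-min class with $\kappa\approx(D/k)^2$.

Our second lower bound extends the polynomial method of Nemirovski and Yudin (1983) from one residual to the determinant of many residuals. It also uses the staircase function of Nemirovski (1994). Randomized algorithms are handled through rotational invariance, as in Chewi et al. (2023). An earlier sign of the product appears in the analysis of conjugate gradients, where each small outlying eigenvalue adds order $\sqrt\kappa$ iterations, times a logarithm, to the upper bound (Axelsson and Lindskog, 1986).

CAP combines shallow cuts (Grötschel et al., 1988) with the volume-doubling exchange step used to build barycentric spanners (Awerbuch and Kleinberg, 2008). Dong et al. (2022) also charge each query to either an inner or an outer approximation. In CAP, the inner simplex supplies a warm start and corrects the head gradient.

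## 3 Background and Problem Statement

### 3.1 Preliminaries and Notation

The set $X\subset\mathbb R^k$ is known, compact and convex, with nonempty interior. The function $f:X\times\mathbb R^d\to\mathbb R$ is continuous and jointly convex, with minimum $f^*$. We assume the following, for known $L,\mu,R,B$.

1. For every $x$, the function $f(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex.
2. Some minimizer $(x^*,y^*)$ has $\|y^*\|\le R$.
3. For every $x\in X$, we have $f(x,0)\le f^*+B$.

We write $\kappa=L/\mu$, $y(x)=\arg\min_y f(x,y)$ and $g(x)=f(x,y(x))$. The function $g$ is convex. The letters $c$ and $C$, with or without subscripts, denote positive universal constants.

### 3.2 Oracle Complexity

Queries are made at points $(x,y)$ with $x$ in the interior of $X$.

- A *head query* returns a subgradient $a$ of $f(\cdot,y)$ at $x$.
- A *representation query* returns $f(x,y)$ and $b=\nabla_yf(x,y)$.

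The pair $(a,b)$ is a subgradient of $f$. Indeed, by the Hahn–Banach theorem, $a$ extends to a joint subgradient, whose second component must be $b$.

An algorithm *solves* (1) if, on every admissible $f$, it returns a point of value at most $f^*+\varepsilon$. A randomized algorithm must do so with probability at least $2/3$. Query counts are worst-case, and other computation is free.

### 3.3 Nested Methods

Either block can be eliminated. Gladin et al. eliminate $y$ and apply cutting planes to $g$.

Eliminating $x$ instead gives $\psi(y)=\min_xf(x,y)$, which is convex and $L$-smooth. For any $\delta>0$, the averaged subgradient method on a slightly shrunken copy of $X$ finds a $\delta$-minimizer of $f(\cdot,y)$ with head queries alone. One representation query there gives $\psi(y)$ within $\delta$ and $\nabla\psi(y)$ within $\sqrt{2L\delta}$. For small enough $\delta$, accelerated gradient descent and the center-of-gravity method applied to $\psi$ use, respectively,
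$$O\big(\sqrt{LR^2/\varepsilon}\big)\qquad\text{and}\qquad O\big(d\log(LR^2/\varepsilon)\big)\tag{2}$$
representation queries.

## 4 Improved Lower Bounds

We first treat all accuracies, and then obtain the logarithmic factor for small $\varepsilon$.

### 4.1 Lower Bound at Every Accuracy

**Theorem 4.1.** *Let $X$ be the ball of radius $R$, let $B\ge2LR^2$, and put*
$$Q=\min\big\{k\sqrt\kappa,\ \sqrt{LR^2/\varepsilon},\ d\big\}.$$
*If $\kappa\ge C$ and $Q\ge C$, every randomized algorithm that solves (1) makes at least $cQ$ representation queries, whatever its number of head queries. This holds even if $f$ is promised to be a quadratic that is $L$-smooth jointly in $(x,y)$.*

*Proof:* See Appendix A. $\square$

**Discussion.** The second and third terms of $Q$ are attained by (2), and the first by Theorem 5.1 below. The optimal number of representation queries is therefore $Q$, up to logarithmic factors. In particular, no interleaving of the two blocks improves polynomially on the best nested method.

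### 4.2 High-Accuracy Lower Bound

The instance behind Theorem 4.1 can be solved exactly with $O(k\sqrt\kappa)$ queries. A dependence on $\log(1/\varepsilon)$ needs a different construction.

**Theorem 4.2.** *Let $X$ be the unit ball, $\kappa\ge8$ and $B=\mu R^2$. Suppose an algorithm solves (1) with at most $N$ representation queries and fewer than $T$ queries in total, where $d\ge400kT^3$. Suppose also that either*

*(a) the algorithm is deterministic and $\varepsilon\le cBk^{-7}$, or*

*(b) the algorithm is randomized and $\varepsilon\le B(2k)^{-Ck}$.*

*Then*
$$N\ \ge\ \frac1{48}\,k\sqrt\kappa\,\ln\frac B\varepsilon .$$

*Proof:* See Appendix B. $\square$

**Remark 4.3.** The same proof applies if head queries also return function values.

**Discussion.** In the hard instance, $y(x)$ is an unknown linear function of $x$. The objective $g$ is visible only at queries where $y$ is very close to $y(x)$. To minimize $g$, an algorithm must observe it at $\Omega(k)$ heads that span a substantial volume. Lemma B.2 shows that computing all of their representations costs as much as $\Omega(k)$ separate solves.

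## 5 CAP: Cutting Planes with Affine Prediction

A warm start alone does not make the inner solves cheap. If a solve stops with gradient $b$, the resulting cut for $g$ has error $\langle b,y^*-y\rangle$. The distance $\|y^*-y\|$ need not shrink with the objective gap, because a change in the head can offset a large change in the representation.

However, two good models with the *same* head must have nearby representations. Applying this fact to averages of models shows that $y(x)$ is almost affine on sublevel sets of $g$ (Lemma C.1). One affine predictor can therefore serve for many cuts.

CAP keeps a convex set $K\subset X$ and $k+1$ *anchors* $z_i=(x_i,y_i)$, $i=0,\dots,k$, whose heads form a simplex. Let $\beta_i(x)$ be the barycentric coordinates of $x$ with respect to this simplex. The predictor is $Y(x)=\sum_i\beta_i(x)y_i$.

Let $w$ and $\Sigma$ be the mean and covariance of the uniform distribution on the current $K$. For an affine function $\ell$, let $\mathrm{sd}(\ell)$ be its standard deviation under this distribution. Put
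$$E=\{w+\Sigma^{1/2}u:\|u\|\le\tfrac1{20}\},\qquad S=40(k+1)^2,\qquad \tau=\frac1{200(k+1)},\qquad\theta=\frac{\tau}{27S^2}.$$

**Probe$(x)$.** Starting from $Y(x)$, use $\alpha=O(\sqrt\kappa\log 2k)$ representation queries to find $y$ with
$$\|\nabla_yf(x,y)\|\le\theta\mu\|Y(x)-y(x)\|.\tag{3}$$
Obtain $v=f(x,y)$, $b=\nabla_yf(x,y)$ and one head subgradient $a$. Return $y$, $v$ and the affine function
$$\ell(x')=v+\langle a,x'-x\rangle+\langle b,Y(x')-Y(x)\rangle.\tag{4}$$

---
**Algorithm 1** CAP

**Input:** $X,L,\mu,B,\varepsilon$.

1. Set $K=X$ and $\Delta=B$. Let $x_0,\dots,x_k$ span a simplex of maximum volume in $X$, and set all $y_i=0$.
2. While $\Delta>\varepsilon$, run the following *phase*, with $Y$ fixed throughout.
   - **(a) Descent.** Probe $w$. If $\mathrm{sd}(\ell)\ge40\tau\Delta$, set $K\leftarrow K\cap\{\ell\le v+2\tau\Delta\}$ and repeat (a). Otherwise set $\hat z=(w,y)$ and $\hat v=v$.
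   - **(b) Averaging.** Form candidates $z_i'=(2\hat z+z_i)/3$. Write $\beta_i'$ for the barycentric coordinates of the current candidates.
   - **(c) Rounding.** While $|\beta_i'(x)|>2$ for some $i$ and some $x\in E$, probe $x$. If $v\le\hat v+\Delta/4$, replace $z_i'$ by $(x,y)$. Otherwise set $K\leftarrow K\cap\{\ell\le v\}$.
   - **(d) Refresh.** Make the candidates the new anchors, and halve $\Delta$.
3. Return any anchor.
---

**Theorem 5.1.** *For $0<\varepsilon<B$, CAP solves (1) deterministically. It makes $O(k\log(2kB/\varepsilon))$ head queries and*
$$O\big(k\sqrt\kappa\,\log(2kB/\varepsilon)\,\log 2k\big)$$
*representation queries.*

*Proof:* See Appendix C. $\square$

**Discussion.** The ratio $\alpha$ plays the role of the adaptation coefficient in FedALS, although here the representation is the block queried more often. The rarely refreshed object is the predictor. In the ranges of Theorem 4.2, any method with $O(k\log(B/\varepsilon))$ head queries needs a ratio of $\Omega(\sqrt\kappa)$. CAP is within a factor $O(\log 2k)$ of this.

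## 6 Conclusion

For convex min-min problems that are strongly convex in the representation for each fixed head, the head dimension multiplies the accelerated rate. The optimal number of representation gradients is $\min\{k\sqrt\kappa,\sqrt{LR^2/\varepsilon},d\}$ up to logarithmic factors. For small $\varepsilon$ and large $d$, it is $k\sqrt\kappa\log(1/\varepsilon)$ up to a factor $O(\log 2k)$.

We do not know whether this last factor is needed, or whether Theorem 4.2(b) extends to polynomially small $\varepsilon$. Our upper bound counts queries only, and CAP as stated uses exact geometric computations in $\mathbb R^k$.

## Appendix A. Proof of Theorem 4.1

An $n\times p$ standard Gaussian matrix $G$ with $n\ge p$ satisfies each of the following with probability at least $0.99$:
$$\|G\|\le C_0\sqrt n,\qquad \sigma_{\min}(G)\ge c_0\frac{n-p+1}{\sqrt n}.\tag{5}$$
The first is standard. The second follows from Theorem 1.1 of Rudelson and Vershynin (2009):
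$$\Pr\big[\sigma_{\min}(G)\le s(\sqrt n-\sqrt{p-1})\big]\le(Cs)^{n-p+1}+e^{-cn}.$$
The finitely many small values of $n$ are covered by decreasing $c_0$.

The next lemma says that a few products cannot locate the kernel of a nearly square Gaussian matrix.

**Lemma A.1.** *Let $G$ be a $D\times(D+1)$ standard Gaussian matrix and $W=G^\top G$. Suppose an algorithm obtains $Wv$ for at most $T\le D/100$ adaptively chosen vectors $v$. With probability at least $0.93$, every $v$ in their span satisfies $\|Gv\|\ge c_0\|v\|/\sqrt{D+1}$.*

*Proof.* Fix the algorithm's coins. We may assume that it makes exactly $T$ orthonormal queries $v_1,\dots,v_T$. We compare its runs when $G$ has $n=D$ rows and when $G$ has $n=D+1$ rows.

We claim that, before query $j$, the matrix $W$ is a known matrix plus $G_j^\top G_j$. Here, conditionally on the past, $G_j$ has $n-j+1$ independent standard Gaussian rows in $\{v_1,\dots,v_{j-1}\}^\perp$.

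This holds for $j=1$. For the induction step, multiply $G_j$ on the left by an orthogonal matrix, depending only on $G_jv_j$, so that $G_jv_j=\chi_je_1$ with $\chi_j>0$. Then $\chi_j^2$ is chi-squared with $n-j+1$ degrees of freedom. The first row becomes $\chi_jv_j+\gamma_j$, where $\gamma_j$ is an independent standard Gaussian in $\{v_1,\dots,v_j\}^\perp$. The remaining rows form $G_{j+1}$. The answer reveals $\chi_j^2v_j+\chi_j\gamma_j$, which is equivalent to $(\chi_j,\gamma_j)$. This proves the claim.

The two transcript distributions therefore differ only in the degrees of freedom of the $\chi_j^2$. Let $\Psi$ be the digamma function. For $a\ge2$,
$$\mathrm{KL}(\chi^2_a\,\|\,\chi^2_{a+1})=\ln\Gamma(\tfrac{a+1}2)-\ln\Gamma(\tfrac a2)-\tfrac12\Psi(\tfrac a2)\le\tfrac18\Psi'(\tfrac a2)\le\frac1{2a}.$$
The total divergence is at most $T/(2(D-T))\le1/198$. By Pinsker's inequality, the total variation distance is below $0.06$.

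The event in the lemma is determined by the transcript, since $\|Gv\|^2=v^\top Wv$. For $n=D+1$ it has probability at least $0.99$, by (5). $\square$

*Proof of Theorem 4.1.* For a small constant $c_*$, set
$$D=\lfloor c_*Q\rfloor,\qquad m=\Big\lceil \frac{C_0D}{c_0\sqrt\kappa}\Big\rceil .$$
If $c_*\le\min\{1,c_0/C_0\}$, then $m\le k$ and $D\le d$. If $\kappa$ and $Q$ are large enough, then $m+1\le D/200$.

Let $G=[G_0,u]$ be a $D\times(D+1)$ standard Gaussian matrix, and let $G_y$ consist of the last $D-m$ columns of $G_0$. Write $z=(x_1,\dots,x_m,y_1,\dots,y_{D-m})$ and $t=c_2R/\sqrt D$. Define
$$f(x,y)=\frac{L}{2C_0^2D}\|G_0z+tu\|^2+\frac\mu2\sum_{j>D-m}y_j^2 .$$
Its minimum is $0$, attained at $z^*=-tG_0^{-1}u$.

The kernel of $G$ is a uniformly random line. Hence $\|z^*\|$ is distributed as $t\|\xi\|/|\xi_0|$, for independent standard Gaussians $\xi\in\mathbb R^D$ and $\xi_0\in\mathbb R$. For suitable $c_1,c_2$, the following hold together with probability at least $0.96$:
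$$\|G_0\|\le C_0\sqrt D,\quad\sigma_{\min}(G_0)\ge\frac{c_0}{\sqrt D},\quad\sigma_{\min}(G_y)\ge\frac{c_0m}{\sqrt D},\quad c_1R\le\|z^*\|\le R.\tag{6}$$

Under (6), $f$ is jointly $L$-smooth and $f(x,0)\le2LR^2$ on $X$. It is $\mu$-strongly convex in $y$, because $Lc_0^2m^2/(C_0^2D^2)\ge\mu$. So $f$ is admissible.

Suppose an algorithm solves (1) with $N\le D/200$ representation queries. All its head queries can be answered from $We_1,\dots,We_m$. Each representation query needs one product with $W$. We spend one more product on $v=(z,t)$, where $z$ comes from the output. The total is at most $D/100$.

With probability at least $0.96\cdot\frac23$, both (6) holds and the output has value at most $\varepsilon$. Since $\varepsilon\le c_*^2LR^2/D^2$, we then have
$$\|Gv\|=\|G_0(z-z^*)\|\le\frac{\sqrt2C_0c_*R}{\sqrt D},\qquad\text{so}\qquad \|z-z^*\|\le\frac{\sqrt2C_0c_*R}{c_0}.$$
For small $c_*$, the second inequality gives $\|v\|\ge c_1R/2$, and the first then gives $\|Gv\|<c_0\|v\|/\sqrt{D+1}$. Lemma A.1 allows this with probability at most $0.07$, a contradiction. Thus $N>D/200$. $\square$

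## Appendix B. Proof of Theorem 4.2

We prove two lemmas on polynomials, build the hard function, and then choose its dependence on the head. The rescaling $f\mapsto Bf(x,y/\sqrt B)$ lets us assume $B=\mu R^2=1$. We may also assume $N<T$.

### B.1 Polynomial Inequalities

Put $s=\sqrt{\kappa/2}\ge2$ and $q=(s+1)/(s-1)$. Then
$$\ln q\le\frac2{s-1}\le\frac6{\sqrt\kappa}.\tag{7}$$
The first lemma is a form of the Bernstein–Walsh inequality.

**Lemma B.1.** *There is a probability measure $\omega$ on $[\mu,L/2]$, with infinite support, such that every real polynomial $P$ of degree at most $N$ satisfies*
$$\ln|P(0)|\le N\ln q+\int\ln|P|\,d\omega .$$

*Proof.* Let
$$\lambda(\zeta)=\frac{L/2+\mu}2-\frac{L/2-\mu}4\big(\zeta+\zeta^{-1}\big).$$
This maps the unit circle onto $[\mu,L/2]$, and $\lambda(1/q)=0$. Let $\omega$ be the image under $\lambda$ of the Poisson measure of the point $1/q$.

The function $\zeta^NP(\lambda(\zeta))$ is a polynomial, so the logarithm of its modulus is subharmonic. Its value at $1/q$ is at most its Poisson integral, which is the claim. $\square$

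For an $\mathbb R^k$-valued polynomial $p$, write $\|p\|_\omega^2=\int\|p(\lambda)\|^2d\omega$. Spans below have constant real coefficients. We write $\mathrm{vol}$ for the volume of the parallelepiped spanned by a list of vectors.

**Lemma B.2 (Determinant inequality).** *Let $\gamma_t(\lambda)=\lambda\,(p_t(\lambda)-u_t)$ for $t=1,\dots,N$, where $u_t\in\mathbb R^k$ and $p_t\in\mathrm{span}(\gamma_1,\dots,\gamma_{t-1})$. Then, for all $z_1,\dots,z_m\in\mathbb R^k$ and $\tilde p_1,\dots,\tilde p_m\in\mathrm{span}(\gamma_1,\dots,\gamma_N)$,*
$$\mathrm{vol}(z_1,\dots,z_m)\le q^N\prod_{i=1}^m\|z_i-\tilde p_i\|_\omega .$$

*Proof.* Assume the $z_i$ are independent, since otherwise the volume is zero. Let $G(\lambda)$, $U$ and $Z$ have columns $\gamma_t$, $u_t$ and $z_i$.

The recursion reads $G=\lambda(G\Theta-U)$ for a strictly upper triangular matrix $\Theta$. Hence $G=-\lambda U(I-\lambda\Theta)^{-1}$. For a constant matrix $H$, the residuals $z_i-\tilde p_i$ are the columns of
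$$Z+\lambda U(I-\lambda\Theta)^{-1}H .$$
Let the columns of $V$ be an orthonormal basis of the span of the $z_i$. Since $\det(I-\lambda\Theta)=1$, the Schur complement formula gives
$$P(\lambda):=\det\big(V^\top Z+\lambda V^\top U(I-\lambda\Theta)^{-1}H\big)=\det\begin{pmatrix}I-\lambda\Theta&H\\-\lambda V^\top U&V^\top Z\end{pmatrix}.$$
On the right, only the first $N$ columns involve $\lambda$, and they are affine in it. Thus $\deg P\le N$, even though each of the $m$ residuals may itself have degree $N$.

We have $|P(0)|=\mathrm{vol}(z_1,\dots,z_m)$. Hadamard's inequality gives $|P(\lambda)|\le\prod_i\|z_i-\tilde p_i(\lambda)\|$. Apply Lemma B.1, and then Jensen's inequality to each factor. $\square$

### B.2 The Hard Function

Let $\lambda_0,\dots,\lambda_N\in[\mu,L/2]$ and $w_0,\dots,w_N>0$ be the nodes and weights of Gauss quadrature for $\omega$. This rule is exact up to degree $2N+1$.

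Put $M=400kT^2$, view $\mathbb R^k$ as a subspace of $\mathbb R^M$, and let $y\in(\mathbb R^M)^{N+1}$. Any remaining coordinates of $\mathbb R^d$ receive a known quadratic term, as in Appendix A, and play no role.

Let $F$ act as multiplication by $\lambda_j$ on block $j$, and write $\|y\|_F^2=y^\top Fy$. For an $\mathbb R^k$-valued polynomial $p$, define
$$\iota(p)=\big(\sqrt{w_j/\lambda_j}\;p(\lambda_j)\big)_{j=0}^N .$$
Then $F\iota(p)=\iota(\lambda p)$, and $\|\iota(p)\|_F=\|p\|_\omega$ whenever $\deg p\le N$. Set $Ax=\iota(x)$, treating $x$ as a constant polynomial.

Fix $\eta\le1/2$ with $\varepsilon\le\eta^2$, and a convex function $h$ with $0\le h\le\eta^2$ on $X$. With $r=\|y-Ax\|_F$, define
$$f_h(x,y)=\tfrac12r^2+\min_e\Big\{\max\big(h(x),\eta\|e\|_F\big)+\tfrac12\|y-Ax-e\|_F^2\Big\}.$$
The head oracle returns the subgradient of least norm. We use four properties of $f_h$.

1. **It is admissible.** Joint convexity is preserved by partial minimization. For fixed $x$, the second term is a Moreau envelope, so it is convex and $1$-smooth in $\|\cdot\|_F$. As $\mu I\preceq F\preceq\frac L2I$, the function $f_h(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth. Also $f_h\ge h(x)$, with equality at $y=Ax$. Hence $f^*=\min_X h$ and $\|y^*\|\le1/\sqrt\mu=R$. Finally, $f_h(x,0)\le\frac12+\eta\le1$.

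2. **Its gradient in $y$ is a multiple of $F(y-Ax)$.** This holds because $f_h$ depends on $y$ only through $r$.

3. **It does not depend on $h$ where $r>2\eta$.** There the minimum equals $\eta r-\eta^2/2$. Dropping $h$ gives this as a lower bound, and $e=(1-\eta/r)(y-Ax)$ attains it. We call a query *open* if $r\le2\eta$. The answer to an open query depends on $h$ only through its values near $x$.

4. **Every $\varepsilon$-solution is open.** If $r>2\eta$, then $f_h>2\eta^2\ge f^*+\varepsilon$.

The algorithm is run on $f_h(x,\Phi y)$, where $\Phi$ is a Haar-distributed orthogonal matrix. From now on, $r$ and openness refer to $\Phi y$. We count the output as a final head query, so there are at most $T$ queries.

**Lemma B.3.** *With probability at least $0.99$, the following holds. If each of $z_1,\dots,z_m$ is the head of an open query, or the difference of two such heads, then*
$$\mathrm{vol}(z_1,\dots,z_m)\le q^N(8\eta)^m.\tag{8}$$
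*This remains true if $h$ is specified adaptively, using the queries so far and their openness.*

*Proof.* We sample $\Phi$ as the run proceeds. Let $\mathcal U$ be the span of all queried representations and returned representation gradients so far, and reveal $\Phi$ on $\mathcal U$. Conditionally on what has been revealed, $\Phi$ is a uniformly random isometry from $\mathcal U^\perp$ onto $(\Phi\mathcal U)^\perp$.

Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_T$. If query $t$ has a component outside $\mathcal U$, map its direction to the normalized projection of $\xi_t$ onto $(\Phi\mathcal U)^\perp$. If a gradient of $f_h$ has a component outside $\Phi\mathcal U$, choose the preimage of that direction uniformly in $\mathcal U^\perp$. This produces the correct joint distribution. Values and head subgradients depend on $y$ only through $\Phi y$, so they reveal nothing further about $\Phi$.

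By induction and property 2, each queried $\Phi y$ lies in the span of $\xi_1,\dots,\xi_T$ and of the vectors $F(\Phi y'-Ax')$ from earlier representation queries $(x',y')$.

Let $J_j\subset\mathbb R^M$ be the span of the $j$-th blocks of the $\xi_t$. The orthogonal projection from $\mathbb R^k$ to $J_j$ has expected squared Hilbert–Schmidt norm $kT/M$. By Markov's inequality, all $N+1\le T$ of these projections have norm at most $1/2$, except with probability $4kT^2/M=0.01$.

On this event, the projection of $\mathbb R^k\oplus J_j$ onto $\mathbb R^k$ along $J_j$ is well defined and has norm at most $2$. Let $\pi$ apply these projections block by block. Then $\pi$ commutes with $F$, fixes every $Ax$, annihilates every $\xi_t$, and has norm at most $2$ in $\|\cdot\|_F$.

A second induction now shows that $\pi\Phi y=\iota(p)$ for each query $(x,y)$. Here $p$ is in the span of the polynomials $\lambda(p'-x')$ from earlier representation queries, where $p'$ is the polynomial of the query $(x',y')$. These polynomials have the form required by Lemma B.2, and their degrees are at most $N$. For an open query,
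$$\|x-p\|_\omega=\|\pi(\Phi y-Ax)\|_F\le4\eta .$$
For a difference of two open queries, the bound is $8\eta$. Lemma B.2 gives (8). $\square$

### B.3 Deterministic Algorithms

Let $m=\lceil k/2\rceil$, $\delta=1/(8m^{3/2})$ and $\eta^2=7\sqrt m\,\varepsilon$. For orthonormal vectors $a_1,\dots,a_m$, define
$$h_0(x)=\max_{i\le m}\big(\langle a_i,x\rangle-3i\delta\big),\qquad h=\frac{\eta^2(h_0+2)}3 .$$
On $X$ we have $-2\le h_0\le1$. The point $-\sum_ia_i/\sqrt m$ shows that $\min h_0\le-1/\sqrt m$.

Call an open query *new* if its head is at distance more than $\delta$ from the span of the heads of earlier new queries. Fix $a_1$ at the start. When the $j$-th new query arrives, with $j<m$, choose $a_{j+1}$ orthogonal to $a_1,\dots,a_j$ and to the $j$ new heads. If the run ends before all $a_i$ are chosen, complete the list orthogonally to all new heads. Each choice imposes at most $2m-2<k$ constraints, so it is possible.

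Consider an open query $x$, made when the number of new queries, including this one if it is new, is $j<m$. Then $|\langle a_i,x\rangle|\le\delta$ for all $i>j$. Piece $j+1$ is therefore at least $-(3j+4)\delta$, and every later piece is at most $-(3j+5)\delta$. So $h$ near $x$ depends only on vectors already chosen, and all answers agree with the final function.

Moreover, $h_0(x)\ge-4m\delta=-1/(2\sqrt m)$. The gap at such a query is thus at least $\eta^2/(6\sqrt m)>\varepsilon$.

A correct deterministic algorithm must therefore make $m$ new queries, for every $\Phi$. Their heads span volume more than $\delta^m$. By (8),
$$N\ln q\ge m\ln\frac{\delta}{8\eta}.$$
If $\varepsilon\le ck^{-7}$, then $\eta\le1/2$ and $\delta/(8\eta)\ge\varepsilon^{-1/4}$. Together with (7), this proves part (a). $\square$

### B.4 Randomized Algorithms

Let $\delta=1/(200k^{3/2})$, $\rho=(\delta/(16k))^2$ and $\eta^2=\varepsilon\rho^{-k}$. Draw $u$ uniformly from $[0,1/\sqrt k]^k$, independently of $\Phi$, and define
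$$h(x)=\frac{\eta^2}2\max_{i\le k}\rho^{\,i-1}|x_i-u_i| .$$
Then $0\le h\le\eta^2$ on $X$, and $\min h=0$.

Say that $x$ *reaches level $i$* if $|x_l-u_l|\le2\rho^{\,i-l}$ for all $l<i$. If it does not, some term with index below $i$ strictly exceeds all terms with index at least $i$. In that case $h$ near $x$ does not depend on $u_i,\dots,u_k$.

Let $x^{(i)}$ be the head of the first open query that reaches level $i$, if there is one. It is determined by $u_1,\dots,u_{i-1}$, $\Phi$ and the algorithm's coins. By a union bound, except with probability $4\delta k^{3/2}=0.02$, we have $|x_i^{(i)}-u_i|>2\delta$ for every $i\le k$ for which $x^{(i)}$ exists.

A successful output is open, and its head $\hat x$ has $h(\hat x)\le\varepsilon$. Thus $|\hat x_l-u_l|\le2\rho^{\,k+1-l}$ for all $l$, and every $x^{(i)}$ exists. Success, the event above and (8) hold together with positive probability. In that case, the matrix $Z$ with columns $x^{(i)}-\hat x$ satisfies
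$$|Z_{ii}|\ge\delta,\qquad |Z_{li}|\le4\rho^{\max(i-l,0)} .$$

Expand $\det Z$ over permutations. If a permutation moves $n\ge2$ indices, the exponents $\max(i-l,0)$ of its entries sum to at least $n/2$. Its term is therefore at most $(4\sqrt\rho/\delta)^n=(4k)^{-n}$ times the diagonal term in absolute value. There are at most $k^n$ such permutations. Hence
$$|\det Z|\ge\delta^k\Big(1-\sum_{n\ge2}4^{-n}\Big)\ge(\delta/2)^k .$$

By (8), $N\ln q\ge k\ln(\delta/(16\eta))$. If $\varepsilon\le(2k)^{-Ck}$, then $\eta\le1/2$ and $\delta/(16\eta)\ge\varepsilon^{-1/4}$. Together with (7), this proves part (b). $\square$

## Appendix C. Proof of Theorem 5.1

We use three known facts.

**(F1)** For an $L$-smooth convex function $\phi$ with minimizer $\bar y$, there is a method that starts at $y_0$, uses $n$ gradients, and returns $y$ with $\|\nabla\phi(y)\|\le CL\|y_0-\bar y\|/n^2$ (Kim and Fessler, 2021; Nesterov et al., 2021; stated as Theorem 3.1 in Kovalev et al., 2022).

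**(F2)** A convex body $K\subset\mathbb R^k$ contains $\{w+\Sigma^{1/2}u:\|u\|\le1\}$ and is contained in $\{w+\Sigma^{1/2}u:\|u\|\le k+1\}$ (Kannan et al., 1995). In particular, $E$ lies in the interior of $K$, and every affine $\ell$ satisfies $|\ell(x)-\ell(w)|\le(k+1)\,\mathrm{sd}(\ell)$ on $K$.

**(F3)** A one-dimensional log-concave distribution with variance one has mass at least $1/e$ above its mean, and density at most $1$ (Lovász and Vempala, 2007). Hence, for nonconstant affine $\ell$, the set $K\cap\{\ell\le\ell(w)+\mathrm{sd}(\ell)/20\}$ has volume at most $0.7\,\mathrm{vol}(K)$.

Apply (F1) to $f(x,\cdot)$ with $n=\lceil\sqrt{2C\kappa}\rceil$. It gives $\|\nabla\phi(y)\|\le\frac\mu2\|y_0-\bar y\|$, so by strong convexity the distance to $\bar y$ is halved. Repeating this $\lceil\log_2(1/\theta)\rceil$ times achieves (3) with $\alpha=O(\sqrt\kappa\log 2k)$ queries.

Let $Z=\{x\in X:g(x)\le f^*+\tau\varepsilon\}$. We show that CAP maintains the invariant
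$$Z\subset K,\qquad f(z_i)\le f^*+\Delta\ \text{ for all }i,\qquad\sum_i|\beta_i(x)|\le S\ \text{ for all }x\in K.\tag{9}$$
Replacing vertex $i$ of a simplex by $x$ multiplies its volume by $|\beta_i(x)|$. The initial simplex has maximum volume, so $|\beta_i|\le1$ on $X$. Thus (9) holds at the start.

**Lemma C.1 (Prediction error).** *Assume (9). If $x\in K$ and $\Gamma\ge\max\{\Delta,g(x)-f^*\}$, then $\|y(x)-Y(x)\|\le3S\sqrt{\Gamma/\mu}$.*

*Proof.* Split $\beta_i(x)=\beta_i^+-\beta_i^-$ into positive and negative parts. Put $\sigma=\sum_i\beta_i^+=1+\sum_i\beta_i^-\le S$. Consider the two averaged models
$$\frac1\sigma\Big((x,y(x))+\sum_i\beta_i^-z_i\Big)\qquad\text{and}\qquad\frac1\sigma\sum_i\beta_i^+z_i .$$
They have the same head, say $\bar x$. By convexity, both have value at most $f^*+\Gamma\le g(\bar x)+\Gamma$. By strong convexity of $f(\bar x,\cdot)$, both representations lie within $\sqrt{2\Gamma/\mu}$ of $y(\bar x)$. Their difference is $(y(x)-Y(x))/\sigma$, and $2\sqrt2\le3$. $\square$

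**Lemma C.2 (Validity of probes).** *Assume (9) and $\Delta>\varepsilon$. If a probe at $x\in K$ returns $v$ and $\ell$, then every $x'\in Z$ satisfies*
$$\ell(x')\le f^*+2\tau\max\{\Delta,v-f^*\}.$$

*Proof.* Put $\Gamma=\max\{\Delta,v-f^*\}$ and $\varrho=3S\sqrt{\Gamma/\mu}$. Lemma C.1 applies with this $\Gamma$ to both $x$ and $x'$. By (3), $\|b\|\le\theta\mu\varrho$, and so $\|y-y(x)\|\le\|b\|/\mu\le\varrho$.

The subgradient inequality at $(x,y)$, evaluated at $(x',y(x'))$, gives
$$g(x')\ge\ell(x')+\big\langle b,\ [y(x')-Y(x')]+[Y(x)-y(x)]+[y(x)-y]\big\rangle\ge\ell(x')-3\theta\mu\varrho^2 .$$
Finally, $3\theta\mu\varrho^2=\tau\Gamma$ and $g(x')\le f^*+\tau\Gamma$. $\square$

*Proof of Theorem 5.1.* We follow one phase, assuming (9) at its start. The anchors stay fixed and $K$ only shrinks, so the last two conditions of (9) hold throughout the phase.

*Step (a).* By Lemma C.2, $\ell\le v+2\tau\Delta$ on $Z$. This can be checked separately in the cases $v-f^*\ge\Delta$ and $v-f^*<\Delta$. A cut therefore preserves $Z$. When a cut is made, $2\tau\Delta\le\mathrm{sd}(\ell)/20$, so by (F3) it multiplies $\mathrm{vol}(K)$ by at most $0.7$.

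When the step ends, $(k+1)\,\mathrm{sd}(\ell)<\Delta/5$. Applying (F2) and Lemma C.2 to $x^*$ gives
$$\hat v-\frac\Delta5\le\ell(x^*)\le f^*+\frac1{200}\max\{\Delta,\hat v-f^*\}.$$
It follows that $\hat v\le f^*+\Delta/4$.

*Step (b).* By convexity, each candidate has value at most $f^*+\frac23\cdot\frac\Delta4+\frac\Delta3=f^*+\frac\Delta2$. The volume of the candidate simplex is $3^{-k}$ times that of the anchor simplex.

*Step (c).* A replacement inserts a point of value at most $f^*+\Delta/2$ and at least doubles the volume of the simplex.

If there is no replacement, then $v-f^*>\Delta/4$. Lemma C.2 gives $\ell\le f^*+8\tau(v-f^*)<v$ on $Z$. So $\ell$ is nonconstant and the cut preserves $Z$. Since $x\in E$, we have $v=\ell(x)\le\ell(w)+\mathrm{sd}(\ell)/20$. By (F3), the cut multiplies $\mathrm{vol}(K)$ by at most $0.7$.

*Step (d).* When rounding ends, $|\beta_i'(w)|+\mathrm{sd}(\beta_i')/20\le2$ for every $i$. By (F2), $|\beta_i'|\le40(k+1)$ on $K$. Thus (9) holds for the new anchors, with $\Delta/2$ in place of $\Delta$.

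*Counting the probes.* There are at most $P=\lceil\log_2(B/\varepsilon)\rceil$ phases, and every probe is of one of three kinds.

- **It ends step (a).** This happens once per phase.
- **It produces a cut.** Since $g\le f^*+B$ on $X$, the set $Z$ contains a copy of $X$ scaled by $\tau\varepsilon/B$ about $x^*$. As $Z\subset K$ at all times, there are at most $3k\ln(B/(\tau\varepsilon))$ cuts.
- **It produces a replacement.** No simplex in $X$ is larger than the initial one. After $n$ replacements we therefore have $2^n3^{-kP}\le1$, so $n\le2kP$.

Hence CAP stops after $O(k\log(2kB/\varepsilon))$ probes. Each probe makes one head query and $O(\sqrt\kappa\log 2k)$ representation queries. At termination $\Delta\le\varepsilon$, so by (9) every anchor has value at most $f^*+\varepsilon$. $\square$
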